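# On $N$-Photon Emission in the Tavis-Cummings Model with Unequal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $N$ excited two-level atoms of a common frequency are equally coupled to a lossy cavity, they emit $N$ photons with certainty. We study how far this extends to arbitrary couplings within a fixed ratio $r$, when the cavity output is the only loss channel. A sufficiently large static cavity detuning, of order $N^2$ at fixed linewidth and disorder, keeps the $N$-photon probability above a constant depending only on $r$. The failure probability then lies between two $N$-independent multiples of the relative variance of the couplings. By contrast, in the bad-cavity limit at a fixed ratio of detuning to linewidth, the second-order sensitivity to disorder grows linearly in $N$. We also construct a passive chain of $O_r(\log(1/\delta))$ empty cavities, with $N$-dependent parameters, that reduces the failure probability below $\delta$. The main tool is a spectral gap of order $N$ for the inhomogeneous spin-exchange Hamiltonian, valid for every fixed $r$ and uniform in the excitation number.

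**Index Terms:** Quantum control, Tavis-Cummings model, multi-photon states, dark states, spectral gap.

## I. Introduction

An inverted ensemble of atoms radiates by descending a ladder of collective states, as Dicke showed in 1954 [1]. The Tavis-Cummings model [2] describes such an ensemble in a single-mode cavity. Dong, Zhang, Wu and Wu studied the open model by means of systems theory. They proved that $N$ excited atoms with identical frequencies and identical couplings produce an $N$-photon output [3, Theorem 5.1]. Their simulation with couplings $(1,1.5,2)$ shows that the conclusion can fail for unequal couplings [3, Fig. 4], and they leave multi-excitation superradiance and subradiance for further study.

The failure comes from trapping in dark states. Braun, Hoffman and Tiesinga [4] investigated it for a resonant cavity, using first-order perturbation theory and numerics. Dark states of inhomogeneous ensembles also appear in the mean-field analysis of [5]. Schemes designed to tolerate inhomogeneity use time-dependent controls, such as a pump on three-level atoms [6] or a frequency chirp [7]. It is also known that a collective exchange interaction, which a detuned cavity provides, protects spin coherence through an energy gap [8], [9]. To our knowledge, no $N$-independent lower bound on the $N$-photon probability has been proved for the undriven model with a common atomic frequency and a fixed amount of coupling disorder.

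This paper gives such a bound. Throughout, the atoms share one frequency, their couplings are within a ratio $r$, and $\varepsilon^2$ is the relative variance of the couplings. The contributions are as follows.

In Section III we prove that the exchange Hamiltonian has a gap of order $N$ below its largest eigenvalue in every nontrivial excitation sector. Rigorous gap results for mean-field spin systems such as [10] use permutation symmetry, which is absent here. We write the Hamiltonian as a Markov generator plus a potential, and adapt Aida's strategy for Schrödinger operators [11].

In Section IV we show that at large static detuning the failure probability is of exact order $\varepsilon^2$, uniformly in $N$. For fixed $N$ and $\varepsilon\to0$, its leading term at infinite detuning is $\frac83(1+\frac1N)\varepsilon^2$. For a resonant bad cavity the corresponding coefficient is asymptotic to $\pi^2N/4$.

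In Section V we reduce the remaining error by a passive filter, in the spirit of Purcell filtering [12]. The number of filter modes depends only on $r$ and the desired accuracy.

*Notation.* We set $\hbar=1$, and $X^*$ is the adjoint of $X$. Atom $j$ has ladder operators $\sigma_{\pm,j}$, and $n_j=\sigma_{+,j}\sigma_{-,j}$. The mean and variance of $F$ in a unit vector $v$ are $\langle F\rangle_v$ and $\operatorname{Var}_vF$. The letters $c,C$ denote positive constants that depend **only on $r$** and may change from line to line.

## II. Preliminaries

### A. The Tavis-Cummings model

Let $N\ge2$. In the frame rotating at the atomic frequency, the model of [3] has Hamiltonian and coupling operator

$$H=-\Delta a^*a+a^*S_-+S_+a,\qquad L=\sqrt\kappa\,a,\qquad S_\pm=\sum_{j=1}^N\Gamma_j\sigma_{\pm,j}. \tag{1}$$

Here $\Delta$ is the atomic frequency minus the cavity frequency, and $\kappa>0$. Signs of the couplings can be absorbed into $\sigma_{\pm,j}$. After a choice of frequency unit, our standing assumption is

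$$1\le\Gamma_j\le r,\qquad j=1,\dots,N. \tag{2}$$

Put $\Gamma_{\rm av}=\frac1N\sum_j\Gamma_j$ and $\varepsilon^2=\frac1N\sum_j(\Gamma_j/\Gamma_{\rm av}-1)^2$. Note that $\varepsilon\le r$.

### B. Continuous-mode $N$-photon states

Initially all atoms are excited, the cavity is empty and the input is vacuum. The operator $H_{\rm eff}=H-\frac{\mathrm i}2L^*L$ conserves the excitation number. For a system vector $\psi$ with $k$ excitations define

$$(V_k\psi)(\tau_k)=Le^{-\mathrm iH_{\rm eff}\tau_k}\psi,\qquad\tau_k\ge0.$$

Along the evolution, $\frac d{d\tau}\|\psi\|^2=-\|L\psi\|^2$. Hence $V_k$ is a contraction into the square-integrable functions with values in sector $k-1$.

By the recursion in [3, Section VI-B], the $N$-photon amplitude, as a function of the waiting times $\tau_N,\dots,\tau_1$, is

$$\eta=V_1V_2\cdots V_N|e_1\cdots e_N0\rangle\in L^2(\mathbb R_+^N). \tag{3}$$

The probability that all $N$ photons are eventually emitted is $P_N=\|\eta\|^2$.

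## III. The exchange Hamiltonian

Let $\mathfrak h_k$ be the atomic space with $k$ excitations. We identify it with the functions on $k$-subsets $A\subset\{1,\dots,N\}$. Set

$$X=\sum_{i\ne j}\Gamma_i\Gamma_j\sigma_{+,i}\sigma_{-,j},\qquad Z=\sum_j\Gamma_j^2n_j,\qquad G=\sum_j\Gamma_j^2 .$$

Then

$$T:=S_+S_-=X+Z,\qquad S_-S_+=X-Z+G. \tag{4}$$

For real $s$, the Perron-Frobenius theorem shows that the largest eigenvalue of $X+sZ$ on $\mathfrak h_k$ is simple and has a positive eigenvector.

### A. The corresponding Markov chain

Fix $1\le k\le N/2$. For $\mu\in\mathbb R$ put

$$y_j=\tfrac12\Big(\sqrt{\mu^2+4\Gamma_j^2}-\mu\Big),\qquad y_j'=y_j+\mu,\qquad w_j=y_j/y_j'.$$

Both $y_j$ and $y_j'$ are positive, increasing, 1-Lipschitz functions of $\Gamma_j$, and $y_jy_j'=\Gamma_j^2$. Therefore

$$1\le y_i'y_j\le r^2,\qquad w_j/w_i\le r^2 . \tag{5}$$

Let $\nu(A)\propto\prod_{j\in A}w_j$ be a probability measure on $k$-subsets. In subsections A and B, the symbols $\mathbb E$, $\operatorname{Var}$ and $\|\cdot\|_p$ refer to $\nu$. We write $\tilde F=F-\mathbb EF$ and $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

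Consider the chain that replaces $i\in A$ by $j\notin A$ at rate $q(A,A')=y_i'y_j$. It is reversible for $\nu$. Denote its generator by $\mathcal G$ and its Dirichlet form by

$$\mathcal E(f)=\tfrac12\sum_{A,A'}\nu(A)q(A,A')\,(f(A)-f(A'))^2 .$$

The total jump rate from $A$ is $U_1U_2$, where $U_1=\sum_{i\in A}y_i'$ and $U_2=\sum_{j\notin A}y_j$.

The mean $\mathbb E(U_1-U_2)$ is continuous in $\mu$ and tends to $\pm\infty$ as $\mu\to\pm\infty$. Fix $\mu$ so that it vanishes. With $Y(A)=\sum_{j\in A}y_j$, the sum $U_1+U_2$ is constant and $U_1-U_2=2\tilde Y$. Thus $U_1U_2=\text{const}-\tilde Y^2$.

Since $\Gamma_i\Gamma_j\sqrt{w_j/w_i}=y_i'y_j$, the unitary map $f\mapsto f\sqrt\nu$ from $L^2(\nu)$ to $\mathfrak h_k$ gives

$$X+sZ\ \cong\ \text{const}-\mathcal H,\qquad \mathcal H=-\mathcal G+\tilde Y^2-s\tilde Z. \tag{6}$$

The next lemma collects the properties of the chain that we need. Poincaré inequalities like (a) are known for inhomogeneous exclusion processes [13]; we include a proof by path coupling [14].

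**Lemma 3.1.** *Every real function $f$ satisfies*

*(a) $\operatorname{Var}f\le\mathcal E(f)/N$;*

*(b) $|\mathbb E[\tilde Zf^2]|\le\frac12\mathcal E(f)+C\|f\|_2^2$;*

*(c) $\operatorname{Ent}(f^2)\le C\mathcal E(f)/k$.*

*Proof.* (a) Couple two copies of the chain at the neighbouring sets $D\cup\{i\}$ and $D\cup\{i'\}$. Below, $l\in D$ and $j\notin D\cup\{i,i'\}$.

- Each move $l\to j$ is made simultaneously in both copies.
- The moves $i\to j$ and $i'\to j$ are paired at the smaller of their rates.
- The moves $l\to i'$ and $l\to i$ are paired at the smaller of their rates.
- All remaining rate, including that of $i\to i'$ and $i'\to i$, is used by one copy alone.

After any transition the copies are neighbours or equal. By (5), they coalesce at rate at least $(N-k-1)+(k-1)+2=N$. Writing $\operatorname{Lip}f$ for the largest difference of $f$ between neighbours, we obtain

$$\operatorname{Lip}(e^{t\mathcal G}f)\le e^{-Nt}\operatorname{Lip}f.$$

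Applying this to eigenfunctions proves (a).

(b) The function $F=\int_0^\infty e^{t\mathcal G}\tilde Z\,dt$ satisfies $-\mathcal GF=\tilde Z$ and $\operatorname{Lip}F\le r^2/N$. The total jump rate is at most $r^2N^2/4$. Factor $f(A)^2-f(A')^2$ in the bilinear Dirichlet form and use the Cauchy-Schwarz inequality:

$$|\mathbb E[\tilde Zf^2]|=|\mathcal E(F,f^2)|\le r^3\sqrt{\mathcal E(f)/2}\,\|f\|_2\le\tfrac12\mathcal E(f)+\tfrac{r^6}4\|f\|_2^2 .$$

(c) Draw $A\sim\nu$. Form $I\subset A$ by retaining each $j\in A$ independently with probability $1-w_{\min}/w_j$. Given $I$, the set $A$ is uniform among the $k$-sets containing $I$.

By (5), $I$ can be generated by further thinning a set $I_0$ that retains each element with probability $1-r^{-2}$. The size of $I_0$ is independent of $A$. Jensen's inequality and Proposition A.2, averaged over this size, give

$$\operatorname{Ent}\mathbb E[f^2|I]\le\operatorname{Ent}\mathbb E[f^2|I_0]\le(1-r^{-2})\operatorname{Ent}(f^2).$$

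By the chain rule for entropy, $\operatorname{Ent}(f^2)\le r^2\,\mathbb E\operatorname{Ent}(f^2|I)$.

Apply Proposition A.1 conditionally on $I$, with $m=k-|I|$ and $n=N-|I|$. The conditional entropy vanishes if $m=0$. If $m\ge1$, then $n-m\ge N/2$ gives

$$\frac1n\log\frac{n^2}{m(n-m)}\le\frac n{m(n-m)}\le\frac4{m+1}.$$

Given $A$, the number $m$ dominates a binomial variable with parameters $k$ and $r^{-2}$. Hence $\mathbb E[(m+1)^{-1}|A]\le r^2/(k+1)$. All jump rates are at least 1, so (c) follows. ∎

### B. The spectral gap

**Theorem 3.1.** *There is $c_0=c_0(r)\in(0,1]$ with the following property. Under (2), for all $1\le k\le N-1$ and $|s|\le1$, the two largest eigenvalues of $X+sZ$ on $\mathfrak h_k$ differ by at least $c_0N$.*

*Proof.* Flipping all spins replaces $(k,s)$ by $(N-k,-s)$, up to an additive constant. We may therefore assume $k\le N/2$ and use (6).

Let $e_0<e_1$ be the two lowest eigenvalues of $\mathcal H$, with real orthonormal eigenfunctions $h>0$ and $\phi$. Put $\gamma=e_1-e_0$.

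*Step 1: energy bounds.* Since $\operatorname{Lip}Y\le r$, testing with the constant function gives

$$e_0\le\operatorname{Var}Y\le\mathcal E(Y)/N\le Ck.$$

By Lemma 3.1(b),

$$\langle f,\mathcal Hf\rangle\ge\tfrac12\mathcal E(f)-C\|f\|_2^2 . \tag{7}$$

Thus $e_0\ge-C$. Lemma 3.1(a) and the min-max principle also give $e_1\ge N/2-C$, so $\gamma\ge N/2-Ck$. If $\gamma\ge k$, this implies $\gamma\ge N/(2+2C)$ and we are done. From now on assume $\gamma<k$, so that $e_1\le Ck$.

*Step 2: low-energy functions cannot concentrate.* Let $\xi$ be a real unit vector in the span of $h$ and $\phi$. By (7), $\mathcal E(\xi)\le Ck$. Lemma 3.1(c) then gives $\operatorname{Ent}(\xi^2)\le C$. Jensen's inequality for the measure $\xi^2\nu$ yields

$$\|\xi\|_1\ge e^{-\operatorname{Ent}(\xi^2)/2}\ge c_1 \tag{8}$$

for some $c_1=c_1(r)>0$.

*Step 3: $h$ is rarely small.* Divide $\mathcal Hh=e_0h$ by $h$ and take the mean. Reversibility and the inequality $t+t^{-1}-2\ge\log^2t$ give

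$$\mathcal E(\log h)\le\mathbb E[\mathcal Gh/h]=\operatorname{Var}Y-e_0\le CN. \tag{9}$$

Hence $\operatorname{Var}(\log h)\le C$. From (8) and $\|h\|_2=1$ we get $\nu(h\ge c_1/2)\ge c_1^2/4$. Chebyshev's inequality now forces $\mathbb E\log h\ge-C$. Consequently the negative part of $\log h$ satisfies

$$\|(\log h)_-\|_2\le C. \tag{10}$$

*Step 4: conclusion.* Let $\vartheta=\arctan(\phi/h)$. The eigenvalue equations give

$$\gamma=\tfrac12\sum_{A,A'}\nu(A)q(A,A')h(A)h(A')\Big(\frac{\phi(A)}{h(A)}-\frac{\phi(A')}{h(A')}\Big)^2. \tag{11}$$

The right side does not increase when $\phi/h$ is replaced by $\vartheta$.

For $B>0$ define the cutoff $\chi=\max\{0,1-(\log h)_-/B\}$. Write $\nabla$ for the difference between neighbours $A,A'$. Since $\chi\le e^Bh$,

$$|\nabla(\chi\vartheta)|\le\min\{\chi(A),\chi(A')\}\,|\nabla\vartheta|+\frac\pi2|\nabla\chi|\le e^B\sqrt{h(A)h(A')}\,|\nabla\vartheta|+\frac\pi{2B}|\nabla\log h|.$$

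By (9) and (11), $\mathcal E(\chi\vartheta)^{1/2}\le e^B\sqrt\gamma+C\sqrt N/B$. By (10), $\|\vartheta-\chi\vartheta\|_2\le C/B$. With $\vartheta_0=\mathbb E[\chi\vartheta]$, Lemma 3.1(a) therefore gives

$$\|\vartheta-\vartheta_0\|_2\le e^B\sqrt{\gamma/N}+C/B.$$

Apply (8) to the unit vector

$$\xi=\phi\cos\vartheta_0-h\sin\vartheta_0=\sqrt{h^2+\phi^2}\,\sin(\vartheta-\vartheta_0).$$

The Cauchy-Schwarz inequality gives $c_1\le\sqrt2\,\big(e^B\sqrt{\gamma/N}+C/B\big)$. Choosing $B$ large in terms of $r$ proves $\gamma\ge cN$. ∎

### C. Overlaps of the brightest states

Let $\lambda_k$ be the largest eigenvalue of $T$ on $\mathfrak h_k$, with positive unit eigenvector $v_k$. For $k\ge1$, one emission takes $v_k$ to

$$u_{k-1}=S_-v_k/\sqrt{\lambda_k},\qquad\text{and}\qquad S_+u_{k-1}=\sqrt{\lambda_k}\,v_k .$$

Let $\theta_k\in[0,\pi/2)$ be the angle between $u_k$ and $v_k$. Define

$$\Theta=\sum_{k=1}^{N-1}\tan^2\theta_k,\qquad p=\prod_{k=1}^{N-1}\cos^2\theta_k\ \ge e^{-\Theta}.$$

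**Theorem 3.2.** *Under (2), $c\varepsilon^2\le\Theta\le C\varepsilon^2$.*

*Proof.* Let $v(s)$ be the positive unit eigenvector of $X+sZ$ on $\mathfrak h_k$, with eigenvalue $\lambda(s)$. By (4), $v(1)=v_k$ and $v(-1)=u_k$.

For $F=\sum_jF_jn_j$, $|s|\le1$ and $v=v(s)$, Theorem 3.1 gives

$$c_0N\operatorname{Var}_vF\le\langle Fv,(\lambda(s)-X-sZ)Fv\rangle=\sum_{i<j}\Gamma_i\Gamma_j(F_i-F_j)^2\langle\sigma_{+,i}\sigma_{-,j}\rangle_v .$$

We use this for $Z$ and for $O=\sum_jn_j/\Gamma_j$. In both cases $|F_i-F_j|\le C|\Gamma_i-\Gamma_j|$, so

$$\operatorname{Var}_{v(s)}Z+\operatorname{Var}_{v(s)}O\le CN\varepsilon^2. \tag{12}$$

*Upper bound.* Differentiating the eigenvalue equation gives $\|v'(s)\|\le(\operatorname{Var}_{v(s)}Z)^{1/2}/(c_0N)$. Hence $\theta_k\le C\varepsilon/\sqrt N$. In particular, $\theta_k\le1$ once $N\ge N_0(r)$. For the finitely many smaller $N$, positivity and compactness of $[1,r]^N$ keep $\theta_k$ away from $\pi/2$. Thus $\tan^2\theta_k\le C\varepsilon^2/N$ in all cases.

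*Lower bound.* Let $J_-=\sum_j\sigma_{-,j}$. Its norm on $\mathfrak h_k$ is $\sqrt{\ell_k}$, where $\ell_k=k(N-k+1)$. The matrix element of $S_-$ between symmetric states shows that $\sqrt{\lambda_k}\ge\Gamma_{\rm av}\sqrt{\ell_k}$. Since $[S_-,O]=J_-$,

$$\langle O\rangle_{v_k}-\langle O\rangle_{u_{k-1}}=\frac{\langle u_{k-1},J_-v_k\rangle}{\sqrt{\lambda_k}}\le\frac1{\Gamma_{\rm av}} .$$

Summing over $k=1,\dots,N$ and rearranging, we find

$$\sum_{k=1}^{N-1}\big(\langle O\rangle_{u_k}-\langle O\rangle_{v_k}\big)\ge\sum_j\frac1{\Gamma_j}-\frac N{\Gamma_{\rm av}}=\sum_j\frac{(\Gamma_j-\Gamma_{\rm av})^2}{\Gamma_j\Gamma_{\rm av}^2}\ge\frac{N\varepsilon^2}r. \tag{13}$$

On the other hand,

$$\big|\langle u_k,Ov_k\rangle-\langle O\rangle_{v_k}\cos\theta_k\big|\le\sin\theta_k\sqrt{\operatorname{Var}_{v_k}O},$$

and the same holds with $u_k$ and $v_k$ exchanged. By (12), the left side of (13) is at most $C\varepsilon\sqrt N\sum_k\tan\theta_k\le C\varepsilon N\sqrt\Theta$. This proves the lower bound. ∎

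## IV. The single-cavity case

### A. Elimination of the cavity

Adiabatic elimination of the cavity is classical [15]. We need an error bound that holds over the whole time axis.

Put $\zeta=\Delta+\mathrm i\kappa/2$ and $b=2\Delta/\kappa$. For $\phi\in\mathfrak h_k$ define

$$\phi(\tau)=e^{-\mathrm iT\tau/\zeta}\phi,\qquad(W_k\phi)(\tau)=\frac{\sqrt\kappa}\zeta S_-\phi(\tau).$$

Since $\frac d{d\tau}\|\phi(\tau)\|^2=-\|(W_k\phi)(\tau)\|^2$, the map $W_k$ is a contraction.

**Lemma 4.1.** *For every unit vector $\phi\in\mathfrak h_k$,*

$$\big\|V_k(\phi\otimes|0\rangle)-(W_k\phi)\otimes|0\rangle\big\|_{L^2}\le CN(1+\kappa^{-1})/|\zeta|.$$

*Proof.* Put $x=rN/|\zeta|$, so that $\|S_-\|/|\zeta|\le x$. We may assume $x\le1$, because the left side is at most 2. For any atomic vector $\varphi$,

$$\|(e^{a^*S_-/\zeta}-1)\,\varphi\otimes|0\rangle\|\le(e^{x^2}-1)^{1/2}\|\varphi\|\le2x\|\varphi\|. \tag{14}$$

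Let $\psi(\tau)=e^{a^*S_-/\zeta}\phi(\tau)\otimes|0\rangle$. Then $a\psi=S_-\psi/\zeta$, which implies $H_{\rm eff}\psi=T\psi/\zeta$. Therefore $H_{\rm eff}\psi-\mathrm i\dot\psi=L^*g$, where

$$g(\tau)=\frac1{\sqrt\kappa}\sum_{n\ge1}\frac{[T,S_-^n]\phi(\tau)}{\zeta^{n+1}\sqrt{n\cdot n!}}\otimes|n-1\rangle .$$

From $[T,S_-]=(2Z-G)S_-$ we get $\|[T,S_-^n]\phi\|\le nG\|S_-\|^{n-1}\|S_-\phi\|$. As $W_k$ is a contraction, it follows that

$$\|g\|_{L^2}\le e^{x^2/2}G/(\kappa|\zeta|).$$

The difference $z(\tau)=e^{-\mathrm iH_{\rm eff}\tau}(\phi\otimes|0\rangle)-\psi(\tau)$ solves $\mathrm i\dot z=H_{\rm eff}z+L^*g$. Thus

$$\tfrac d{d\tau}\|z\|^2\le-\|Lz\|^2+2\|Lz\|\,\|g\|.$$

Integration gives $\|Lz\|_{L^2}\le\|z(0)\|+2\|g\|_{L^2}$. By (14), both $\|z(0)\|$ and $\|L\psi-(W_k\phi)\otimes|0\rangle\|_{L^2}$ are at most $2x$. The claim follows from $G\le r^2N$. ∎

### B. Large detuning

Define the normalized $N$-photon pulse

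$$f=\prod_{k=1}^Nf_k(\tau_k),\qquad f_k(\tau)=\frac{\sqrt{\kappa\lambda_k}}\zeta e^{-\mathrm i\lambda_k\tau/\zeta}. \tag{15}$$

**Theorem 4.1.** *Consider the model (1) under (2), with any $\kappa>0$ and $\Delta\ne0$. With $\delta_N=CN^2(\kappa+\kappa^{-1})/|\Delta|$,*

$$e^{-C\varepsilon^2}-\delta_N\ \le\ |\langle f,\eta\rangle|^2\ \le\ P_N\ \le\ 1-c\varepsilon^2+\delta_N .$$

*In particular, there is $C_1(r)$ such that, if $\varepsilon>0$ and $|\Delta|\ge C_1N^2(\kappa+\kappa^{-1})/\varepsilon^2$, then*

$$P_N\ge c\qquad\text{and}\qquad c\varepsilon^2\le1-P_N\le C\varepsilon^2 .$$

*Proof.* Let $Q_k=1-|v_k\rangle\langle v_k|$. We have $W_kv_k=f_k\otimes u_{k-1}$, and $W_kQ_k$ takes values in $u_{k-1}^\perp$. Direct integration gives

$$R_k:=\int_0^\infty\overline{f_k(\tau)}\,W_k(\tau)\,d\tau=2\sqrt{\lambda_k}\,S_-\big[\lambda_k+T-\mathrm ib(\lambda_k-T)\big]^{-1}. \tag{16}$$

By Theorem 3.1, $\|R_kQ_k\|\le2\lambda_k/(|b|c_0N)\le CN/|b|$.

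Set $W_k^0=W_k-f_k\otimes R_kQ_k$. It sends $v_k$ to $f_k\otimes u_{k-1}$. On $v_k^\perp$ it is $W_k$ followed by the projection off the temporal mode $f_k$. Hence $W_k^0$ is a contraction. Put $\eta^0=W_1^0\cdots W_N^0v_N$. Replacing the factors in (3) one at a time and using Lemma 4.1 gives

$$\|\eta-\eta^0\|\le CN^2(\kappa+\kappa^{-1})/|\Delta|. \tag{17}$$

By construction, $\langle f,\eta^0\rangle=\prod_{k=1}^{N-1}\langle v_k,u_k\rangle=\sqrt p$.

To bound $\|\eta^0\|$ from above, let $\rho_k$ be the atomic density operator of $W^0_{k+1}\cdots W^0_Nv_N$ after the waiting times are traced out. Its trace is at most 1. Put $p_k=\langle v_k,\rho_kv_k\rangle$. Then $p_N=1$, and $p_1=\|\eta^0\|^2$ because $S_-Q_1=0$.

Orthogonality of the temporal modes gives

$$\rho_k=p_{k+1}|u_k\rangle\langle u_k|+\rho_k',$$

where $\rho_k'\ge0$ is supported on $u_k^\perp$ and has trace at most $1-p_{k+1}$. Consequently,

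$$p_k\ge p_{k+1}\cos^2\theta_k,\qquad1-p_k\ge p_{k+1}\sin^2\theta_k+(1-p_{k+1})\cos^2\theta_k .$$

Downward induction yields $1-p_1\ge p\Theta$. Together with (17), this shows

$$p-\delta_N\le|\langle f,\eta\rangle|^2\le P_N\le1-p\Theta+\delta_N. \tag{18}$$

All the assertions now follow from Theorem 3.2, $p\ge e^{-\Theta}$ and $\varepsilon\le r$. ∎

**Remark 4.1.** For the couplings $(1,1.5,2)$ used in [3], one finds $\cos^2\theta_1=\cos^2\theta_2\approx0.878$. By (18), $P_3$ lies between $0.77$ and $0.79$ at large detuning.

**Remark 4.2.** The dependence on $r$ cannot be dropped. For $N=2$, the two bounds in (18) have the same limit, $4\Gamma_1^2\Gamma_2^2/(\Gamma_1^2+\Gamma_2^2)^2$. It tends to zero as the coupling ratio grows.

### C. Detuning comparable to the linewidth

Let $P_N^{(b)}=\|W_1\cdots W_Nv_N\|^2$. Rescaling time shows that it depends on $(\Delta,\kappa)$ only through $b$, and is unchanged by a common scaling of the couplings. By Lemma 4.1, it is the limit of $P_N$ as $\kappa\to\infty$ with $b$ fixed. The next result shows that no bound $1-P_N^{(b)}\le C\varepsilon^2$ holds uniformly in $N$.

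**Proposition 4.1.** *For fixed $N$ and $b$, as $\varepsilon\to0$,*

$$1-P_N^{(b)}=\Lambda_N(b)\varepsilon^2+O(\varepsilon^3),\qquad\Lambda_N(b)=\sum_{k=1}^{N-1}\alpha_k^2+2\operatorname{Re}\!\!\sum_{1\le k<l<N}\!\!\alpha_k\alpha_l\prod_{m=k+1}^l\beta_m,$$

*where $\ell_m=m(N-m+1)$ and*

$$\alpha_k=\frac4N\sqrt{\frac{k(N-k)}{N-1}},\qquad\beta_m=\frac{2\sqrt{\ell_m(\ell_m-N)}}{2\ell_m-N-\mathrm ibN}.$$

*Moreover,*

$$\lim_{N\to\infty}\frac{\Lambda_N(b)}N=\frac{\pi^2(1+b^2)^2}{4\cosh^2(\pi b/2)},\qquad\lim_{|b|\to\infty}\Lambda_N(b)=\frac83\Big(1+\frac1N\Big). \tag{19}$$

*Proof.* Scale so that $\Gamma_{\rm av}=1$, and put $D=\sum_j(\Gamma_j-1)n_j$. Let $|k\rangle$ be the symmetric unit vector of $\mathfrak h_k$. For $1\le k<N$,

$$D|k\rangle=\varepsilon\sqrt{k(N-k)/(N-1)}\,|k'\rangle,$$

where $|k'\rangle$ is a unit vector of total spin $N/2-1$. It satisfies $J_-|k'\rangle=\sqrt{\ell_k-N}\,|(k-1)'\rangle$ and $J_-^*J_-|k'\rangle=(\ell_k-N)|k'\rangle$.

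On $\mathfrak h_k$ we have $Z=k+2D+O(\varepsilon^2)$. First-order perturbation theory in (4), and formula (16), give

$$z_k:=Q_ku_k=-\varepsilon\alpha_k|k'\rangle+O(\varepsilon^2),\qquad R_k|k'\rangle=\beta_k|(k-1)'\rangle+O(\varepsilon). \tag{20}$$

Define $\rho_k$ and $p_k$ as in the preceding proof, with $W$ in place of $W^0$. Put $\xi_k=R_{k+1}Q_{k+1}\rho_{k+1}v_{k+1}$, which is orthogonal to $u_k$. The recursion now contains cross terms:

$$\rho_k=p_{k+1}|u_k\rangle\langle u_k|+|\xi_k\rangle\langle u_k|+|u_k\rangle\langle\xi_k|+\rho_k',$$

where $\rho_k'$ has the same properties as before. Starting from $p_N=1$ and $\xi_{N-1}=0$, induction gives $1-p_k=O(\varepsilon^2)$, $\xi_k=O(\varepsilon)$ and

$$p_{k+1}-p_k=\|z_k\|^2+2\operatorname{Re}\langle z_k,\xi_k\rangle+O(\varepsilon^4),\qquad\xi_{k-1}=R_k(z_k+\xi_k)+O(\varepsilon^2).$$

Inserting (20) and summing gives the expansion of $1-p_1=1-P_N^{(b)}$.

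For $m/N=x$ in a compact subset of $(0,1)$,

$$\beta_m=1+\frac{\mathrm ib}{2Nx(1-x)}+O(N^{-2}),\qquad\sqrt N\alpha_m=4\sqrt{x(1-x)}+O(N^{-1}).$$

For all $m$, we have $|\beta_m|\le1$ and $\sqrt N\alpha_m$ is bounded. Dominated convergence gives

$$\frac{\Lambda_N(b)}N\to16\left|\int_0^1x^{(1+\mathrm ib)/2}(1-x)^{(1-\mathrm ib)/2}dx\right|^2 .$$

This beta integral equals $\pi(1+b^2)/(8\cosh(\pi b/2))$, which proves the first limit. For the second, $\beta_m\to0$ as $|b|\to\infty$, and $\sum_k\alpha_k^2=\frac83(1+\frac1N)$. ∎

**Remark 4.3.** By (20), $\Theta=\frac83(1+\frac1N)\varepsilon^2+O(\varepsilon^3)$ for fixed $N$. In view of (18), the same coefficient is obtained if $|\Delta|\to\infty$ is taken first.

**Remark 4.4.** The two regimes have a simple interpretation. Each emission leaves the ladder of brightest states with amplitude $O(\varepsilon/\sqrt N)$. At fixed $b$ these amplitudes add coherently. At large detuning the gap dephases them, and their squares add instead.

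## V. The multi-cavity case

Theorem 4.1 shows that increasing the detuning cannot push the failure probability below order $\varepsilon^2$. We now pass the light through $M\ge1$ further cavities, all initially empty, of which only the last is lossy. With $a_0=a$, let

$$H=-\Delta a^*a+a^*S_-+S_+a-\Omega\sum_{m=1}^Ma_m^*a_m+\Delta^{-2}\sum_{m=1}^M(a_m^*a_{m-1}+a_{m-1}^*a_m), \tag{21}$$

$$L=\sqrt\kappa\,a_M,\qquad\Omega=2r^2N/\Delta .$$

The probability $P_N$ is again defined by (3). The network parameters do not involve the individual couplings.

**Theorem 5.1.** *There is $q=q(r)\in(0,1)$ with the following property. For all $N\ge2$, $M\ge1$ and $\delta>0$ there exist $\Delta,\kappa>0$, depending only on $(N,M,r,\delta)$, such that the system (21) satisfies*

$$P_N\ge\exp(-C\varepsilon^2q^M)-\delta$$

*for all couplings obeying (2).*

*Proof.* Fix $N$ and $M$. We first take $\Delta$ large and then $\kappa$ small. The spaces are finite-dimensional, and all estimates are uniform on the compact set (2).

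*Step 1: the top eigenvectors.* Let $E_k$ be the largest eigenvalue of $H$ with $k$ excitations, and $\Psi_k$ a corresponding unit eigenvector. Take the Schur complement onto $\ker a$. At bounded energies, the resulting effective Hamiltonian is

$$\Delta^{-1}\Big(T-2r^2N\sum_{m=1}^Ma_m^*a_m\Big)+O(\Delta^{-2}).$$

By (4), $|\lambda_k-\lambda_{k-1}|\le G\le r^2N$. On states with $n\ge1$ filter photons, the operator in parentheses is therefore at most $\lambda_{k-n}-2r^2Nn\le\lambda_k-r^2N$. On states without filter photons, Theorem 3.1 applies.

Consequently, as $\Delta\to\infty$,

$$\Delta E_k\to\lambda_k,\qquad\Psi_k\to v_k\otimes|0\cdots0\rangle \tag{22}$$

up to phase. For large $\Delta$, the eigenvalue $E_k$ is simple, and all other eigenvalues in its sector are at most $E_k-c_0N/(2\Delta)$.

*Step 2: the filter.* Let $K$ be the tridiagonal matrix of size $M+1$ with diagonal $(-\Delta,-\Omega,\dots,-\Omega)$ and off-diagonal entries $\Delta^{-2}$. Computing $[a_m,H]$ gives

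$$(E_k-H)a_m\Psi_k=\sum_{n=0}^MK_{mn}a_n\Psi_k+\delta_{m0}S_-\Psi_k. \tag{23}$$

On sector $k-1$, the lowest eigenvalue of $E_k-H$ is $\omega_k=E_k-E_{k-1}$. The matrix $K$ has one eigenvalue $-\Delta+O(\Delta^{-2})$ and $M$ eigenvalues $-\Omega+O(\Delta^{-2})$. For large $\Delta$, all of them lie below $\omega_k$, and the latter $M$ are within $4r^2N/\Delta$ of it.

We can thus solve (23) by Cramer's rule:

$$a_M\Psi_k=F(E_k-H)\,S_-\Psi_k,\qquad F(\omega)=\frac{\Delta^{-2M}}{\det(\omega-K)} .$$

In particular, $a_M\Psi_k\ne0$. For $\omega\ge\omega_k+c_0N/(2\Delta)$,

$$0<\frac{F(\omega)}{F(\omega_k)}\le\Big(1+\frac{c_0}{8r^2}\Big)^{-M}=:q^{M/2}.$$

Let $\hat\theta_{k-1}$ be the angle between the lines spanned by $a_M\Psi_k$ and $\Psi_{k-1}$. The last bound and (22) give

$$\tan^2\hat\theta_k\le q^M\tan^2\theta_k+o(1).$$

By Theorem 3.2, we can fix $\Delta$ so large that

$$|\langle\Psi_N|e_1\cdots e_N0\cdots0\rangle|^2\prod_{k=1}^{N-1}\cos^2\hat\theta_k\ge\exp(-C\varepsilon^2q^M)-\delta/2. \tag{24}$$

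*Step 3: weak loss.* Put $m_k=\|a_M\Psi_k\|^2$. By continuity, it is bounded away from zero on (2). Define the unit pulses

$$\hat f_k(\tau)=\sqrt{\kappa m_k}\,e^{-(\mathrm iE_k+\kappa m_k/2)\tau}.$$

Then

$$\int_0^\infty\overline{\hat f_k(\tau)}\,V_k(\tau)\,d\tau=\kappa\sqrt{m_k}\,a_M\Big[\mathrm i(H-E_k)+\frac\kappa2(m_k+a_M^*a_M)\Big]^{-1}.$$

Decompose the bracket along $\Psi_k$ and $\Psi_k^\perp$. Its first diagonal block is $\kappa m_k$, its off-diagonal blocks are $O(\kappa)$, and its second diagonal block has a bounded inverse as $\kappa\to0$. The integral therefore converges to $m_k^{-1/2}a_M|\Psi_k\rangle\langle\Psi_k|$.

By (3), $|\langle\prod_k\hat f_k,\eta\rangle|^2$ converges to the left side of (24). This squared overlap is at most $P_N$, so a sufficiently small $\kappa$ completes the proof. ∎

**Corollary 5.1.** *For $0<\delta<1/2$ there is $M\le C\log(1/\delta)$, independent of $N$, such that for every $N\ge2$ some choice of $\Delta$ and $\kappa$ in (21) gives $P_N\ge1-\delta$ for all couplings obeying (2).*

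*Proof.* Apply Theorem 5.1 with $\delta/2$, use $\varepsilon\le r$, and choose $M$ so that $Cr^2q^M\le\delta/2$. ∎

## VI. Conclusion

For atoms of a common frequency, equal couplings are not needed for $N$-photon emission with a probability that stays positive as $N$ grows. A bounded coupling ratio and a large static detuning suffice, and the failure probability is then of exact order $\varepsilon^2$. A passive filter whose order does not depend on $N$ brings the success probability arbitrarily close to one.

The price is speed. For fixed $\kappa$ and $\varepsilon$, at the detuning threshold of Theorem 4.1, the pulse (15) has mean duration $\sum_k|\zeta|^2/(\kappa\lambda_k)=O(N^3\log N)$. We have not quantified $\Delta$ and $\kappa$ in Theorem 5.1. As in [3], spontaneous emission outside the cavity is not modelled. The first limit in (19) suggests that a ratio $|\Delta|/\kappa$ of order $\log N$ may already suffice in the bad-cavity limit, but we have not proved this.

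## Appendix

Lemma 3.1(c) uses the following two published results.

**Proposition A.1** (Lee and Yau [16, Theorem 5]; see also [17, Theorem 3]). *There is a universal constant $C_0$ such that, for $0<m<n$ and a uniformly random $m$-subset $A$ of an $n$-set, every real function $f$ satisfies*

$$\operatorname{Ent}(f^2)\le\frac{C_0}n\log\Big(\frac{n^2}{m(n-m)}\Big)\,\mathbb E\sum_{i\in A,\,j\notin A}\big(f((A\setminus\{i\})\cup\{j\})-f(A)\big)^2 .$$

**Proposition A.2** (Cryan, Guo and Mousa [18, Lemma 11], iterated). *Let $A$ have a strongly log-concave distribution on $k$-sets, and let $I$ be a uniformly random $m$-subset of $A$, where $0\le m\le k$. Then every $F\ge0$ satisfies*

$$\operatorname{Ent}\mathbb E[F(A)|I]\le\frac mk\operatorname{Ent}F.$$

The generating polynomial of $\nu$ is proportional to the $k$th elementary symmetric polynomial in $w_1x_1,\dots,w_Nx_N$. It is real stable, and hence strongly log-concave [19]. Proposition A.2 therefore applies to $\nu$.
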